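\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\tr}{\mathrm{tr}}

\title{An eigenvector proof of the concentration bound for linear Monge mapping estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Flamary, Lounici and Ferrari on the plug-in estimator of the linear Monge mapping between sub-Gaussian distributions. The proof rests on one identity: each eigenvalue of the estimated matrix, taken relative to the true one, is a quotient of two normalized standard deviations of one-dimensional projections. A union bound over a net then gives the rate $n^{-1/2}$, with an explicit constant and no condition on the size of the target sample. Like the original proof, ours needs the size of the source sample to be a large enough multiple of the dimension. The original statement omits this multiple. We show that it is false without it, and that it holds as printed once a ridge term is added to the estimator.
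\end{abstract}

\section{Introduction}

Optimal Transport (OT) singles out, among the mappings that send one distribution to another, the one with the smallest mean squared displacement. Between Gaussian distributions this Monge mapping is affine and is an explicit function of the first two moments. It can therefore be estimated by plugging in sample means and covariances.

\paragraph{Linear Monge mapping in statistical learning.}
\citet[Theorem~1]{flf} proved that this estimator converges at the rate $n^{-1/2}$ for sub-Gaussian data, and deduced a guarantee for the domain adaptation method of \citet{courty}. Related bounds for stationary signals are given by \citet{gnassounou}; see also the survey of \citet[Section~5.2]{survey}.

The original proof follows the error through the closed formula for the mapping, one covariance at a time. It uses the symmetry and the inversion rule of the matrix geometric mean, four applications of a perturbation bound for square roots \citep{schmitt}, and a perturbation bound for inverses. Three random spectral quantities produced along the way must then be controlled. The probabilistic inputs are the inequalities of \citet{hsu} and \citet{kl}.

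\paragraph{Approaches through duality.}
\citet[Section~4.1]{divol} recover the rate from a general theory of semi-dual estimators. Their bound holds in expectation, up to logarithms and under a Poincar\'e inequality. \citet[Section~3.3]{chewi} treat a known standard Gaussian source. One could also apply the stability theorem of \citet[Theorem~3]{bm} to the Gaussians having the true and the empirical moments. On top of that theorem and of the concentration of the moments, this route needs an estimate of the Wasserstein distance between Gaussians and a change of reference measure.

\paragraph{Relative perturbation of positive matrices.}
We measure errors in relative terms. The matrix inequality this leads to is known in substance. It follows from the monotonicity and homogeneity of the geometric mean \citep[Chapter~4]{bhatia}, or from its nonexpansiveness in the Thompson metric \citep{cpr}. We need none of this theory, because the inequality can be read off by testing a quadratic equation on an eigenvector. That device is classical for the matrix square root; see for instance \citet{am}. Our probabilistic step is the standard net argument \citep[Sections~4.4 and~4.6]{vershynin}, which we write out in full. What we add is the observation that these two steps are enough for the whole theorem.

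\paragraph{Contributions.}
\begin{itemize}
\item We prove the concentration bound using only the spectral theorem, Chernoff's method and a net of the sphere. The perturbation analysis is replaced by the identity \eqref{eq:key}, which handles both covariances at once.
\item We obtain a slightly stronger statement. The constant in the bound is explicit, the tail has no linear term, and the target sample may have any size.
\item We correct the hypothesis on the size of the source sample, and prove that a correction is unavoidable.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:main} states and discusses the bound, and Section~\ref{sec:da} applies it to domain adaptation. Proofs are collected in Section~\ref{sec:proofs}. The main theorem is proved entirely within Section~\ref{sec:proofmain}.

\paragraph{Definitions and notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\vee$ and $\wedge$ for maximum and minimum, and $B\succeq B'$ when $B-B'$ is positive semidefinite. The effective rank of a positive definite matrix is $\er(B)=\tr(B)/\|B\|\geq1$. For $K\geq 1$, the law of a vector $X$ with mean $m$ and positive definite covariance $\Sigma$ is \emph{$K$-sub-Gaussian} if $Z=\Sigma^{-1/2}(X-m)$ satisfies
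\begin{equation}\label{eq:subg}
\E\, e^{\langle a,Z\rangle}\leq e^{K^2\|a\|^2/2}\qquad\text{for all }a\in\R^d .
\end{equation}
The definition used by \citet{flf} is the case $K=1$.

\section{Concentration of the empirical linear Monge mapping}
\label{sec:main}

\paragraph{The linear mapping.}
Let $\mu_1,\mu_2$ be distributions on $\R^d$ with means $m_1,m_2$ and positive definite covariances $\Sigma_1,\Sigma_2$. Set
\begin{equation}\label{eq:T}
T(x)=m_2+A(x-m_1),\qquad
A=\Sigma_1^{-1/2}\big(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}\big)^{1/2}\Sigma_1^{-1/2}.
\end{equation}
This is the Monge mapping whenever it sends $\mu_1$ to $\mu_2$, in particular for Gaussians \citep{dowson,brenier}. Its optimality plays no role below.

\paragraph{The estimator.}
For $j=1,2$ we observe $n_j$ i.i.d.\ points from $\mu_j$, with sample mean $\hat m_j$ and centered sample covariance $\hat\Sigma_j$, normalized by $1/n_j$. When $\hat\Sigma_1$ is invertible, substituting these in \eqref{eq:T} defines $\hat A$ and $\hat T$. The error is measured by
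\[
D(T,\hat T)=\E_{x\sim\mu_1}\|T(x)-\hat T(x)\|.
\]
All we retain from the closed formula is that $A$ is positive definite, $\hat A$ is positive semidefinite, and
\begin{equation}\label{eq:riccati}
A\Sigma_1A=\Sigma_2,\qquad \hat A\hat\Sigma_1\hat A=\hat\Sigma_2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mu_1,\mu_2$ be $K$-sub-Gaussian, and let the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[c,C]$, where $c>0$. Suppose that $n_1\geq C'd$, where $C'$ is a large enough constant depending only on $K$. Then for all $n_2\geq1$ and $t>0$, with probability at least $1-e^{-t}-\frac1{n_1}$, the matrix $\hat\Sigma_1$ is invertible and
\begin{equation}\label{eq:main}
D(T,\hat T)\leq \frac{320K^2C}{\sqrt c}\sqrt{\frac{d+t}{n_1\wedge n_2}}\,\sqrt{\er(\Sigma_1)} .
\end{equation}
In particular, with $C''$ depending only on $K,c,C$,
\begin{equation}\label{eq:flf}
D(T,\hat T)\leq C''\left(\sqrt{\frac{\er(\Sigma_1)}{n_1}}\vee\sqrt{\frac{\er(\Sigma_2)}{n_2}}\vee\sqrt{\frac{t}{n_1\wedge n_2}}\right)\sqrt{\er(\Sigma_1)} .
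\end{equation}
\end{theorem}

\subsection*{Comments}

\begin{itemize}
\item \textbf{Comparison with the original bound.} Inequality \eqref{eq:flf} is the conclusion of \citet[Theorem~1]{flf}, with the same probability, except that their maximum has a fourth term $t/(n_1\wedge n_2)$. Their assumption that $n_2$ exceeds a multiple of $\er(\Sigma_2)$ is not needed, and $\hat\Sigma_2$ may be singular.

\item \textbf{Effective rank and dimension.} The eigenvalue assumption, which is part of the original theorem, gives
\begin{equation}\label{eq:rank}
\er(\Sigma_j)\leq d\leq (C/c)\,\er(\Sigma_j),\qquad j=1,2.
\end{equation}
This is why a net can replace dimension-free covariance inequalities.

\item \textbf{Size of the source sample.} The original theorem is printed with the hypothesis $n_1\geq d$. Its proof, however, invokes Theorem~3 of the same paper. That theorem requires $\kappa\sqrt{\er(\Sigma_1)/n_1}$ to be below a small numerical constant, where $\kappa$ is the condition number of $\Sigma_1$. Since $d\leq\kappa\,\er(\Sigma_1)$, this forces $n_1$ to be a large multiple of $d$, which is our hypothesis.
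\end{itemize}

At $n_1=d$ the matrix $\hat\Sigma_1$ is always singular. The next result shows that the printed hypothesis is too weak even when $\hat T$ is well defined, and that it suffices after regularization.

\begin{proposition}\label{prop:small}
\begin{enumerate}
\item[(a)] Let $\mu_1=\mu_2=\mathcal N(0,I_d)$, with independent samples of sizes $n_1=d+1$ and $n_2=d^2$. For large $d$, we have $D(T,\hat T)\geq d/3$ with probability at least $3/4$.
\item[(b)] If $\hat\Sigma_1$ is replaced by $\hat\Sigma_1+(d/n_1)I$ in the definition of $\hat T$, then conclusion \eqref{eq:flf} of Theorem~\ref{thm:main} holds for every $n_1\geq d$.
\end{enumerate}
\end{proposition}

In case (a), the printed statement with $t=1$ would give $D(T,\hat T)\leq C''\sqrt d$ with probability above $1/2$, so it is false for large $d$.

\section{Consequence for domain adaptation}
\label{sec:da}

\paragraph{Transporting a predictor.}
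In the model of \citet{courty}, a source pair $(X,Y)$ has $X\sim\mu_1$, and a target pair is distributed as $(T(X),Y)$, with $T(X)\sim\mu_2$. Let $R_s$ and $R_t$ be the source and target risks for a loss that is $M_L$-Lipschitz in the prediction. \citet[Proposition~1]{flf} bound $R_t(f\circ\hat T^{-1})-R_s(f)$ in terms of $\|\hat A^{-1}\|\,D(T,\hat T)$. The factor $\|\hat A^{-1}\|$ can be avoided by exchanging the two domains. Let $\hat U$ be the plug-in mapping from the target sample to the source sample. It equals $\hat T^{-1}$ when both sample covariances are invertible.

\begin{proposition}\label{prop:da}
Let $\mu_1,\mu_2$ be as in Theorem~\ref{thm:main}, and let $n_1\geq1$, $n_2\geq C'd$ and $t>0$. With probability at least $1-e^{-t}-\frac1{n_2}$, every $M_f$-Lipschitz predictor $f$ satisfies
\[
R_t(f\circ\hat U)\leq R_s(f)+M_LM_f\,\frac{320K^2C}{\sqrt c}\sqrt{\frac{d+t}{n_1\wedge n_2}}\,\sqrt{\er(\Sigma_2)} .
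\]
\end{proposition}

The event does not depend on $f$, and the two Bayes risks are equal because $T$ is a bijection. Any excess risk bound for a Lipschitz predictor learned on the source therefore carries over to the target, at the price of the last term.

\section{Conclusion}

Along the eigenvectors of $A^{-1}\hat A$, estimating a linear Monge mapping is the same problem as in dimension one, where the slope is a ratio of standard deviations. The concentration bound thus reduces to estimating standard deviations uniformly over directions. The reduction is deterministic, so it also applies to robust or structured covariance estimators whose relative error is controlled.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

We start from the decomposition
\[
\hat T(x)-T(x)=(\hat m_2-m_2)-A(\hat m_1-m_1)+(\hat A-A)(x-\hat m_1).
\]
Since $\E_{x\sim\mu_1}\|x-m_1\|\leq\sqrt{\tr(\Sigma_1)}$, it gives
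\begin{equation}\label{eq:split}
\begin{split}
D(T,\hat T)\leq{}&\|\hat m_2-m_2\|+\|A\|\,\|\hat m_1-m_1\|\\
&+\|\hat A-A\|\big(\sqrt{\tr(\Sigma_1)}+\|\hat m_1-m_1\|\big).
\end{split}
\end{equation}
For $u\neq0$, denote the ratio of the empirical to the true standard deviation in the direction $u$ by
\[
\rho_j(u)=\sqrt{\frac{u^\top\hat\Sigma_ju}{u^\top\Sigma_ju}},\qquad j=1,2.
\]
Inequalities on $\rho_j$ written without an argument are meant for all $u\neq0$.

\subsubsection{Bounding $\|\hat A-A\|$}

In this step $\hat\Sigma_1$ and $\hat\Sigma_2$ can be any positive semidefinite matrices.

\begin{lemma}\label{lem:eig}
If $|\rho_j-1|\leq\delta$ for $j=1,2$ and $\rho_1\geq\sigma>0$, then $\hat\Sigma_1$ is invertible and $\|\hat A-A\|\leq2\delta\|A\|/\sigma$.
\end{lemma}

\begin{proof}
Invertibility follows from $\rho_1>0$. Let $\lambda\geq0$ be an eigenvalue of the positive semidefinite matrix $M=A^{-1/2}\hat AA^{-1/2}$, with eigenvector $A^{1/2}v$, and put $u=Av$. Then $\hat Av=\lambda u$, so \eqref{eq:riccati} gives
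\[
v^\top\hat\Sigma_2v=\lambda^2\,u^\top\hat\Sigma_1u,\qquad v^\top\Sigma_2v=u^\top\Sigma_1u .
\]
Dividing the first equality by the second, we find
\begin{equation}\label{eq:key}
\lambda=\frac{\rho_2(v)}{\rho_1(u)} .
\end{equation}
Hence $\|M-I\|\leq2\delta/\sigma$, and the claim follows from $\hat A-A=A^{1/2}(M-I)A^{1/2}$.
\end{proof}

\subsubsection{Bounding $\|\hat m_j-m_j\|$ and $|\rho_j-1|$}

\begin{lemma}\label{lem:net}
Let $j\in\{1,2\}$, $t\geq0$ and $\delta_j(t)=40K^2\sqrt{(d+t)/n_j}$. With probability at least $1-\frac12e^{-t}$,
\[
\|\hat m_j-m_j\|\leq\|\Sigma_j\|^{1/2}\delta_j(t)\qquad\text{and}\qquad|\rho_j-1|\leq\delta_j(t).
\]
\end{lemma}

\begin{proof}
Drop the index $j$. Applying $x\mapsto\Sigma^{-1/2}(x-m)$ to the data does not change the range of $\rho$, so we may assume $m=0$ and $\Sigma=I$. Call the observations $Z_1,\dots,Z_n$, and put $S=\frac1n\sum_iZ_iZ_i^\top$ and $h=2\sqrt{(d+t)/n}$. Thus $\delta:=\delta(t)=20K^2h$.

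\emph{One direction.} Fix a unit vector $u$. Let $\xi=\langle u,Z_1\rangle$ and $W=(\xi^2-1)/(4K^2)$. If $g$ is an independent standard normal variable, then by \eqref{eq:subg}
\[
\E\, e^{\xi^2/(4K^2)}=\E\, e^{g\xi/(\sqrt2K)}\leq\E\, e^{g^2/4}=\sqrt2 ,
\]
so $\E\, e^{|W|}\leq\sqrt2\,e^{1/4}\leq2$. As $\E W=0$, the exponential series gives, for $|\theta|\leq1$,
\[
\E\, e^{\theta W}\leq1+\theta^2\big(\E\, e^{|W|}-1\big)\leq e^{\theta^2}.
\]
Chernoff's method, applied to this bound with $\theta=\pm(h\wedge1)$ and then to \eqref{eq:subg}, yields
\begin{align*}
\Pb\big(|u^\top(S-I)u|>8K^2(h\vee h^2)\big)&\leq2e^{-nh^2},\\
\Pb\big(\langle u,\hat m\rangle>\sqrt2Kh\big)&\leq e^{-nh^2}.
\end{align*}

\emph{All directions.} A maximal $\frac14$-separated subset $N$ of the unit sphere has at most $9^d$ points, by comparing volumes. Every unit vector is within $\frac14$ of $N$, so
\[
\tfrac34\|\hat m\|\leq\max_{u\in N}\,\langle u,\hat m\rangle,\qquad
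\tfrac12\|S-I\|\leq\max_{u\in N}|u^\top(S-I)u| .
\]
Outside an event of probability at most $3\cdot9^de^{-4(d+t)}\leq\frac12e^{-t}$, we therefore have $\|\hat m\|\leq2Kh\leq\delta$ and, since $\hat\Sigma=S-\hat m\hat m^\top$,
\[
|\rho^2-1|\leq\|S-I\|+\|\hat m\|^2\leq20K^2(h\vee h^2)\leq\delta\vee\delta^2 .
\]
Finally $|\rho^2-1|=|\rho-1|(\rho+1)\geq|\rho-1|\vee|\rho-1|^2$, which forces $|\rho-1|\leq\delta$.
\end{proof}

\subsubsection{Bounding $D(T,\hat T)$}

Let $\delta=\delta_1(t)\vee\delta_2(t)$ and $\eta=\delta_1(\log n_1)$. Apply Lemma~\ref{lem:net} to both samples at level $t$, and to the source sample at level $\log n_1$. With probability at least $1-e^{-t}-\frac1{n_1}$,
\begin{equation}\label{eq:event}
\begin{aligned}
|\rho_j-1|&\leq\delta, &\qquad \|\hat m_j-m_j\|&\leq\sqrt C\,\delta\qquad(j=1,2),\\
|\rho_1-1|&\leq\eta, &\qquad \|\hat m_1-m_1\|&\leq\sqrt C\,\eta .
\end{aligned}
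\end{equation}
Testing $A\Sigma_1A=\Sigma_2$ on a top eigenvector of $A$ shows that $\|A\|\leq\sqrt{C/c}$. Also $\tr(\Sigma_1)\leq C\,\er(\Sigma_1)$. So if \eqref{eq:event} holds and $\rho_1\geq\sigma>0$, then \eqref{eq:split} and Lemma~\ref{lem:eig} give
\begin{equation}\label{eq:final}
D(T,\hat T)\leq\frac{2C\delta}{\sqrt c}\left(1+\frac{\sqrt{\er(\Sigma_1)}+\eta}{\sigma}\right).
\end{equation}
Since $n_1\geq C'd$ and $\log n_1\leq\sqrt{n_1}$, we have
\[
\eta\leq40K^2\big(1/C'+1/\sqrt{C'}\big)^{1/2}\leq\tfrac12
\]
once $C'$ is large enough in terms of $K$. We can then take $\sigma=\frac12$, and the parenthesis in \eqref{eq:final} is at most $4\sqrt{\er(\Sigma_1)}$. This proves \eqref{eq:main}, and \eqref{eq:flf} follows by \eqref{eq:rank}. \qed

\subsection{Proof of Proposition~\ref{prop:small}}

\paragraph{Part (a).}
The matrix $(d+1)\hat\Sigma_1$ has the Wishart law of $G^\top G$, where $G$ is a $d\times d$ matrix of independent standard normal entries. In particular it is almost surely invertible. \citet{edelman} proved that, for every $s>0$,
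\[
\lim_{d\to\infty}\Pb\big(d\,\lambda_{\min}(G^\top G)\leq s\big)=1-e^{-s/2-\sqrt s}.
\]
At $s=1$ the limit exceeds $3/4$. By Lemma~\ref{lem:net} with $t=d$, we also have $\hat\Sigma_2\succeq I/4$ with probability tending to one. So for large $d$, with probability at least $3/4$,
\[
\lambda_{\min}(\hat\Sigma_1)\leq d^{-2}\qquad\text{and}\qquad
\hat\Sigma_1=\hat A^{-1}\hat\Sigma_2\hat A^{-1}\succeq\tfrac14\hat A^{-2},
\]
and therefore $\|\hat A\|\geq d/2$. Fix such samples, and let $w$ be a top unit eigenvector of $\hat A$. Here $T(x)=x$, so for $x\sim\mu_1$ the variable $\langle w,\hat T(x)-T(x)\rangle$ is normal with standard deviation $\|\hat A\|-1$. It follows that $D(T,\hat T)\geq\sqrt{2/\pi}\,(d/2-1)$, which is at least $d/3$ for large $d$.

\paragraph{Part (b).}
We work on the event \eqref{eq:event}, whose probability was bounded with no assumption on $n_1$. The ratio $\tilde\rho_1$ associated with $\hat\Sigma_1+(d/n_1)I$ satisfies
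\[
\rho_1\vee\sqrt{d/(Cn_1)}\leq\tilde\rho_1\leq\rho_1+\sqrt{d/(cn_1)} .
\]
Hence $|\tilde\rho_1-1|\leq(1+c^{-1/2})\delta$. Considering the cases $n_1\geq C'd$ and $n_1<C'd$ in turn, we also get $\tilde\rho_1\geq\sigma:=\frac12\wedge(CC')^{-1/2}$. Thus \eqref{eq:final} holds for the regularized estimator, with this $\sigma$ and with $(1+c^{-1/2})\delta$ in place of $\delta$. As $n_1\geq d$ implies $\eta\leq40\sqrt2K^2$, we conclude by \eqref{eq:rank}. \qed

\subsection{Proof of Proposition~\ref{prop:da}}

The equation $B\Sigma_2B=\Sigma_1$ has only one positive semidefinite solution, because it prescribes the square of $\Sigma_2^{1/2}B\Sigma_2^{1/2}$. By \eqref{eq:riccati} this solution is $A^{-1}$. Exchanging the indices in \eqref{eq:T} therefore gives $T^{-1}$. The same argument gives $\hat U=\hat T^{-1}$ when both sample covariances are invertible. Since $R_s(f)=R_t(f\circ T^{-1})$, the Lipschitz assumptions imply
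\[
R_t(f\circ\hat U)-R_s(f)\leq M_LM_f\,\E_{x\sim\mu_2}\|\hat U(x)-T^{-1}(x)\| .
\]
It remains to apply Theorem~\ref{thm:main} with the indices $1$ and $2$ exchanged. \qed

\end{document}
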